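# Sample Thresholds for the Labeled Coupon Collector Problem with Random Many-to-One Labelings

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Labeled Coupon Collector Problem (LCCP), a labeling of $n$ coupons must be deduced from samples, each showing a set of coupons and the unordered set of their labels. For bijective labelings, the minimum number of samples is governed by separating systems. We study a uniformly random labeling with $q$ labels, where $2\le q=o(n/\ln n)$, and samples fixed in advance. If the sample size is unrestricted, we prove that recovery has a sharp threshold at
$$\min\Big\{n,\ \frac{n\ln(nq)}{2q\ln^2 2}\Big\}$$
samples. Below the threshold, every system of samples and every decoder fails with high probability, and a polynomial-time peeling algorithm attains the threshold. For samples of size at most $k$, where $k\to\infty$, we prove upper and lower bounds that agree to first order except at the jumps of an integer rounding. The threshold is set by two competing ambiguities: relabeling one coupon and swapping the labels of two.

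## 1. Introduction

The classical Coupon Collector Problem asks how many draws are needed to see each of $n$ coupons. The *Labeled Coupon Collector Problem* (LCCP) of Tan et al. [1, 2] adds an inference task. Each coupon $j$ carries an unknown label $f(j)$, a sample $S$ reveals only the set $f(S)$, and the collector must determine $f$. Randomly drawn samples are studied in [2, 3, 4].

When $f$ is a bijection onto a known label set, the samples determine $f$ exactly when they form a separating system in the sense of Rényi [5]. Separating systems with sets of size at most $k$ were studied by Katona [6], Wegener [7] and Ahlswede [8]. Tan, Bar-Lev, Gabrys, Yakhini and Siegel [1] characterize the minimum number of samples in the bijective case, and they propose the extension to general functions as an open direction. Once labels repeat, separation no longer suffices.

**Example 1.1.** The samples $\{1,2\}$ and $\{2,3\}$ separate three coupons. If they show $\{A,B\}$ and $\{B,C\}$, then the labeling is $(A,B,C)$. If both show $\{A,B\}$, then $(A,B,A)$ and $(B,A,B)$ are both possible.

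Success now depends on the labeling. We therefore ask how many samples, fixed in advance, are needed to determine a uniformly random function from $n$ coupons to $q$ labels. We assume that $2\le q=o(n/\ln n)$ and that the bound $k$ on the sample size tends to infinity. Our main result is Theorem 5.1, whose bounds match except at the jumps of an integer rounding. It has the following consequences.

- With no restriction on the sample size, the minimum is asymptotic to $\min\{n,\ n\ln(nq)/(2q\ln^22)\}$. In particular, inspecting coupons one at a time is asymptotically optimal up to $q=\ln n/(2\ln^22)$.
- If $q=n^{\alpha+o(1)}$ and $k=n^{\beta+o(1)}$ with $0<\beta<\alpha\le1$, then, away from the jumps, the minimum is asymptotic to an explicit integer multiple of $n/k$.
- A randomized system of the same asymptotic size recovers, with high probability, any given labeling that uses no label more than $n/q$ times.

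The closest earlier results concern group testing, where one observes the presence of a single label. Its nonadaptive threshold was found by Aldridge [9], Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick [10], and Bay, Price and Scarlett [11]. Gebhard et al. [12] treat tests of constant size and leave polynomial sizes open. From [9, 10, 11] we borrow the use of Harris's inequality to find disguised items, the preliminary cleaning of the system, and the selection of disjoint neighborhoods. Our decoder iterates the COMP and DD rules [13], and our construction adds a Gilbert-type distance condition to designs of near-constant column weight [14].

These results do not give the present threshold, because each coupon has exactly one label and the $q$ group testing problems therefore assist one another. Indeed, recovering all labels can take fewer samples than recovering one label from its own presence data (Remark 5.5). Related models reveal the multiplicity of each label [15, 16] or only the number of distinct labels [17].

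The motivation given in [1] is traffic analysis of threshold mixes, where general functions describe one-to-many communication; see [18] for attacks on such mixes. In this idealized model, our lower bound holds for every batch schedule that is independent of the communication pattern. Pools that report the types they contain also occur in genotyping [19].

Section 2 defines the problem and the decoder. Sections 3 and 4 prove the upper and lower bounds, and Section 5 combines them. Section 6 lists open problems.

## 2. Preliminaries

### 2.1. Problem Statement and Notations

Let $L$ be a set of $q$ labels and let $f:[n]\to L$. A *system* is a list of samples $S_1,\dots,S_m\subseteq[n]$, each of size at most $k$. Write $I(j)$ for the family of samples containing coupon $j$. A function $g$ is *consistent* if $g(S_i)=f(S_i)$ for all $i$. These images are sets, so multiplicities are not observed.

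Following [1], we distinguish two settings. In the Type-I setting, $f$ is *determined* if it is the only consistent function into $L$. In the Type-II setting $L$ is unknown, and $f$ must be the only consistent function into any label set.

**Problem [$(n,q,k)$-LCCP].** Find the smallest $m$ for which some system of $m$ samples determines a uniformly random $f:[n]\to L$ with probability at least $1/2$.

We denote this minimum by $a(n,q,k)$. All our results apply to both types. Throughout,
$$n\to\infty,\qquad 2\le q=o(n/\ln n),\qquad k\to\infty, \tag{1}$$
and $\varepsilon\in(0,1/2)$ is fixed. Implied constants may depend on $\varepsilon$, and "whp" means with probability $1-o(1)$. Put
$$N=\ln n,\quad d=\frac nq,\quad \kappa=\min\{k,q\ln2\},\quad b=\frac n\kappa,\quad \rho=1-e^{-\kappa/q},\quad x=\ln\frac1\rho,\quad y=\ln b.$$
Thus $b$ samples of size $\kappa$ cover the coupons once, and such a sample shows a given label with probability about $\rho$. We have $\rho\le1/2$ and $d/2\le b\rho\le d$. Hence $\ln2\le x\le y\le N$ for large $n$, and $y\to\infty$.

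For $t>0$, define
$$w_t=\max\left\{\frac{t\ln(nq)}{2x},\ \ \max_{s\in\mathbb Z,\ 0\le s\le tN/y}\Big(s+\frac{2tN-sy}{4x}\Big)\right\}. \tag{2}$$
For fixed $t$ we have $\lceil w_t\rceil=\Theta(N/x)$. The value at $s=0$ never exceeds the first term. If $y\ge4x$, then $w_t$ equals the first term.

Besides Chernoff bounds, we use three standard facts.

- **Harris's inequality** [20]. Increasing events of independent indicators are positively correlated.
- **Negative association** [21]. Place balls independently into bins, and consider increasing events that depend on the contents of different bins. The probability that all occur is at most the product of their probabilities.
- **The Efron–Stein inequality** [20]. If $X$ is a function of independent variables and $X^{(z)}$ is its value after resampling variable $z$, then $\operatorname{Var}X\le\sum_z\mathbb E(X-X^{(z)})_+^2$.

### 2.2. Indistinguishable Labelings

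A *signed set* is a nonempty set $T$ of coupons split into parts $T^+$ and $T^-$, one of which may be empty. A sample is *one-sided* for $T$ if it meets exactly one part.

**Lemma 2.1.** *Suppose that $f=\ell$ on $T^+$ and $f=\ell'\ne\ell$ on $T^-$, and that $\ell,\ell'\in f(S\setminus T)$ for every one-sided sample $S$. Then exchanging $\ell$ and $\ell'$ on $T$ gives a consistent function.*

*Proof.* Every sample meeting $T$ shows both labels before and after the exchange. No other label is affected. ∎

**Remark 2.2.** The following heuristic explains (2). Suppose each coupon lies in $w$ samples of size $\kappa$. A single coupon can be relabeled in about $nq\rho^{2w}$ ways in total, which gives the first term. If $b^s\le n$, then about $n^2b^{-s}$ pairs of coupons are forced to share $s$ samples. Each such pair can swap labels with probability about $\rho^{4(w-s)}$, which gives the second term.

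### 2.3. Deducing Labels from Samples

The following procedure plays the role of the intersection–peeling algorithm of [1].

**Algorithm 1 (Intersection and Elimination).**

1. For each coupon $j$, set $C(j)=\bigcap_{S\in I(j)}f(S)$.
2. While there are a sample $S$, a label $\ell\in f(S)$ and a coupon $j$ with $|C(j)|>1$ such that $j$ is the only member of $S$ whose list contains $\ell$, set $C(j)=\{\ell\}$.
3. If all lists are singletons, output them. Otherwise, report failure.

We apply it only to systems that cover $[n]$. It runs in polynomial time and does not use $L$. By induction, every consistent $g$ satisfies $g(j)\in C(j)$ at all times. Success therefore means that $f$ is determined in both settings.

## 3. Upper Bound on the Minimum

In this section, set
$$\eta=\varepsilon/8,\qquad \Delta=\lceil w_{1+\varepsilon}\rceil,\qquad s_0=\lfloor(1+\varepsilon)N/y\rfloor .$$
Fix a labeling $f$, with any number of labels, that uses no label more than $(1+\eta)d$ times. All estimates are uniform in $f$. By (2),
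$$\rho^{2\Delta}\le(nq)^{-1-\varepsilon},\qquad \frac{s_0y}2+2(\Delta-s_0)x\ge(1+\varepsilon)N. \tag{3}$$

Since $n$ singletons always suffice, we may assume $(1+\varepsilon)b\Delta<n$, and so $\Delta<\kappa$. Then $\kappa\to\infty$, because bounded $\kappa$ would force bounded $q$ and $\Delta=\Theta(N)$. In particular $x\le\ln(2q/\kappa)\le\ln q$, and hence $\Delta\ge2$.

### 3.1. Construction

Let $B=\lceil(1+4\eta)b\rceil$, and process the coupons in order. For each coupon, draw uniform words from $[B]^\Delta$ until one agrees with every previously accepted word in at most $s_0$ positions, and accept that word. Each position defines a *round*, which divides the coupons into $B$ *blocks* according to their symbol in that position.

Since $\Delta=O(N)$ and $s_0+1=o(N)$, we have $\binom{\Delta}{s_0+1}=n^{o(1)}$. Given the past, a word is therefore rejected with probability at most
$$n\binom{\Delta}{s_0+1}b^{-(s_0+1)}\le n^{-\varepsilon/2}. \tag{4}$$

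A block of size $X$ is cut into $\lceil X/k\rceil$ samples of size at most $k$. Its image is the union of their images, so Algorithm 1 can be run on the blocks.

**Lemma 3.1.** *Whp there are at most $(1+\varepsilon)b\Delta$ samples.*

*Proof.* By (4), the size $X$ of a block is stochastically dominated by a binomial variable of mean $(1+o(1))n/B\le(1-\eta)k$. Cutting adds at most $(X/k)\mathbf 1_{X>k}$ samples. This has expectation $o(1)$ by the Cauchy–Schwarz and Chebyshev inequalities. Markov's inequality gives a total of at most $(1+o(1))B\Delta$ whp. ∎

**Lemma 3.2.** *The construction can be coupled so that whp it is contained in an enlarged instance with fixed labels and independent uniform words. The enlarged instance has $O(n)$ coupons and uses each label at most $(1+3\eta)d$ times.*

*Proof.* Give each label its own stream of independent uniform words, from which its coupons draw. If $\ell$ is used $d_\ell\ge1$ times, put $t_\ell=\lceil\eta d_\ell\rceil+\lceil6/\varepsilon\rceil$. The probability that at least $t_\ell$ of the first $d_\ell+t_\ell$ words of its stream are rejected is at most
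$$\binom{d_\ell+t_\ell}{t_\ell}n^{-\varepsilon t_\ell/2}\le\big(e(1+1/\eta)n^{-\varepsilon/2}\big)^{t_\ell}\le n^{-2}.$$
Form the enlarged instance from the first $d_\ell+t_\ell$ words of each stream. ∎

In the enlarged instance, a given block contains a given label with probability at most $1-(1-1/B)^{(1+3\eta)d}\le\rho$. Call a pair (label, block) a *demand*. It is *met* by any coupon with that label in that block. Different labels and different rounds are independent, and negative association applies within one label and round. Therefore, conditionally on the words of any fixed set $Z$ of coupons,
$$\Pr(h\text{ given distinct demands are all met by coupons outside }Z)\le\rho^h. \tag{5}$$

### 3.2. Obstructions to Peeling

Draw an arc $j\to j'$ if $j$ and $j'$ share a block, $f(j)\ne f(j')$, and the label $f(j)$ occurs in every block of $j'$.

**Definition 3.3.** A *trap* is a nonempty set $Z$ of coupons that induces a strongly connected digraph and satisfies the following conditions.

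- (a) Every block of every $j\in Z$ contains another coupon labeled $f(j)$ or an out-neighbor of $j$ in $Z$.
- (b) If $Z=\{j\}$, then some label other than $f(j)$ occurs in every block of $j$.
- (c) Any two members of $Z$ share at most $s_0$ blocks.

**Lemma 3.4.** *If Algorithm 1 fails, then there is a trap.*

*Proof.* Let $U\neq\varnothing$ be the set of coupons whose final list is not a singleton. Take $j\in U$ and a block containing $j$. Since step 2 no longer applies, the block contains some $j'\ne j$ with $f(j)\in C(j')$. Either $f(j')=f(j)$, or else $j'\in U$ and $j\to j'$. Thus a strongly connected component of the digraph on $U$ with no outgoing arcs satisfies (a). Condition (b) holds because $|C(j)|>1$, and (c) holds by construction. ∎

A trap remains a trap when coupons are added. It therefore suffices to exclude traps in the enlarged instance, where the next two lemmas take place. Put $v_0=\lceil8/\varepsilon\rceil+2$.

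**Lemma 3.5.** *Whp there is no trap with at least $v_0$ coupons.*

*Proof.* Such a trap contains distinct coupons $j_1,\dots,j_v$, with $v=v_0$, in which each $j_a$ with $a\ge2$ receives an arc from an earlier *parent*. Fix the parent indices and the set of indices at which a label appears for the first time. There are $O(1)$ choices. Put $\gamma=\varepsilon/4$ and $\tilde\rho=\rho^{1-\gamma}\ge\rho$.

For a given sequence, expose the words in order. Whenever $j_a$, with $a\ge2$, enters a block containing no earlier member, create the demand consisting of its parent's label and this block. Cancel a demand if a later member meets it. Each block carries at most one demand.

Let $h$ be the number of demands left at the end. By (5), the probability that all the required arcs are present is at most the expectation of $\tilde\rho^{\,h}$ on the event that each $j_a$ with $a\ge2$ shares a block with an earlier member.

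In one round, if $j_a$ enters a new block, then $\tilde\rho^{\,h}$ is multiplied by $\tilde\rho$. With probability at most $v/b$ it enters an old block, and then $\tilde\rho^{\,h}$ is multiplied by at most $c$. Here $c=1$ if the label of $j_a$ is new, since such a coupon cancels nothing, and $c=1/\tilde\rho$ otherwise. So $j_a$ contributes a factor of at most
$$\Delta\,\frac{cv}{b}\Big(\tilde\rho+\frac{cv}b\Big)^{\Delta-1}.$$

We now use $1/b\le2\rho/d$, $d\to\infty$, $\Delta=O(N)$ and (3).

- A coupon with a new label has $O(n)$ choices and factor at most $n^{o(1)}\tilde\rho^{\Delta}/d$. The product is $n^{o(1)}q\tilde\rho^\Delta\le n^{-\varepsilon/4+o(1)}$, since $(1-\gamma)(1+\varepsilon)\ge1+\varepsilon/2$.
- A coupon with an old label has $O(d)$ choices and factor at most $n^{o(1)}\rho^{\gamma\Delta}/d$. The product is at most $n^{-\varepsilon/8+o(1)}$.

The expected number of sequences is thus at most $n^{1-(v_0-1)\varepsilon/8+o(1)}=o(1)$. ∎

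**Lemma 3.6.** *Whp there is no trap with fewer than $v_0$ coupons.*

*Proof.* Let $\rho_\ell\le\rho$ be the probability that a given block contains $\ell$. Then $\sum_\ell\rho_\ell=O(n/b)=O(q\rho)$. The expected number of traps of size one is at most
$$O(n)\,\rho^\Delta\sum_\ell\rho_\ell^\Delta=O(nq\rho^{2\Delta})=o(1).$$

Now fix a set $Z$ of size $v$, with $2\le v<v_0$, and one of the $O(1)$ possible strongly connected digraphs on it, with arcs joining different labels. Fix also the partitions $P_1,\dots,P_\Delta$ of $Z$ induced by the rounds, subject to (c). If $Z$ is a trap with these data, then the block of a part $Q$ must contain a coupon outside $Z$ labeled $\ell$ in each of the following situations:

- $Q$ has no member labeled $\ell$, but contains an out-neighbor of a member of $Z$ labeled $\ell$;
- $Q$ has exactly one member labeled $\ell$, and contains no out-neighbor of that member.

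Let $h_i$ be the number of these demands in round $i$. By (5), the configuration has probability at most $\exp(-\sum_ic_i)$, where
$$c_i=(v-|P_i|)y+h_ix .$$
Let $u_i$ be the number of singleton parts of $P_i$, so that $v-|P_i|\ge(v-u_i)/2$. Every singleton part carries at least two demands, one for its own label and one for the label of an in-neighbor.

**Case 1 ($y\ge4x$).** Here $e^{-c_i}\le\rho^{2v}(b\rho^4)^{-(v-u_i)/2}$. Every partition other than the one into singletons has $v-u_i\ge2$. Summing over $P_i$ therefore gives at most $\rho^{2v}(1+O(e^{4x-y}))$.

We have $\Delta e^{4x-y}=o(N)$, because $\Delta=O(N/x)$, $y\to\infty$, and either $x\ge y/8$ or $y-4x\ge y/2$. The expected number of traps of size $v$ is thus at most $n^{v+o(1)}\rho^{2v\Delta}=o(1)$.

**Case 2 ($y<4x$).** Here $x\to\infty$, so $\Delta=o(N)$ and there are only $n^{o(1)}$ sequences of partitions. Call a member of $Z$ *solitary* if no other member has its label. If $v_1$ members are solitary, then $Z$ uses at most $(v+v_1)/2$ labels. The number of such sets is
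$$O\big(n^{v_1}(nd)^{(v-v_1)/2}\big). \tag{6}$$

Distribute the cost $c_i$ as follows. Every member of $Z$ receives $y/2$. A demand on a singleton part pays $x-y/4>0$ to its label, and any other demand pays $x$ to its label. At least $2u_i$ demands lie on singleton parts, so the total paid is at most $vy/2+h_ix-u_iy/2\le c_i$. A solitary coupon also collects the payments made to its label.

Over all rounds, every member receives at least $\Delta y/2$. By (3) and $\Delta\ge2$, for large $n$,
$$\Delta y\ge\Delta x+2\ln(d/2)\ge\ln(nd)+\varepsilon N/2. \tag{7}$$

We claim that a solitary coupon $j$ collects at least $(1+\varepsilon)N$. Let $W\neq\varnothing$ be its set of out-neighbors in $Z$. Each part that meets $W$ and avoids $j$ carries a demand for $f(j)$. The part containing $j$ carries one if it avoids $W$. Hence each round is of one of four kinds.

| Demands for $f(j)$ | Position of $W\cup\{j\}$ | Income at least | $\theta_i$ |
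|---|---|---|---|
| none | in one part | $y/2$ | $1$ |
| one | in two parts, and the part avoiding $j$ is a singleton | $x+y/4$ | $1/2$ |
| one | in two parts, and the part avoiding $j$ is not a singleton | $x+y/2$ | $1/3$ |
| two or more | any | $2x$ | $0$ |

In the two middle rows, the part containing $j$ meets $W$. In every row the income is at least $\theta_iy/2+2(1-\theta_i)x$; the third row uses $y\ge x$.

If $|W|\le2$, then $\theta_i$ is at most the fraction of the pairs $\{j,j'\}$, $j'\in W$, that lie in a common part. If $|W|\ge3$, take $j$ and three fixed members of $W$. In the first three rows, at least six, three and two of their six pairs, respectively, lie in a common part. In either case, condition (c) gives $\sum_i\theta_i\le s_0$.

Since $y/2<2x$, the total income of $j$ is at least $s_0y/2+2(\Delta-s_0)x$. The claim now follows from (3).

By the claim, (6) and (7), the expected number of traps with given $v$ and $v_1$ is at most $n^{-\varepsilon v_1-\varepsilon(v-v_1)/4+o(1)}=o(1)$. ∎

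Together, these lemmas prove the following.

**Proposition 3.7.** *Assume (1). There is a random system, with distribution independent of $f$, that whp has at most $\min\{n,(1+\varepsilon)b\lceil w_{1+\varepsilon}\rceil\}$ samples. For each labeling $f$ that uses no label more than $(1+\varepsilon/8)n/q$ times, Algorithm 1 recovers $f$ from this system whp, uniformly in $f$.*

## 4. Lower Bound on the Minimum

In this section $f$ is uniform, $\eta=\varepsilon/4$ and $\Delta=\lceil w_{1-\varepsilon}\rceil$. Fix any system with
$$m\le(1-\varepsilon)\min\{n,b\Delta\}.$$
We show that the number of consistent functions into $L$ tends to infinity in probability. It suffices to prove this along some subsequence of every subsequence. We may therefore assume that either $q=n^{o(1)}$, or $q\ge n^\gamma$ for a fixed $\gamma>0$.

### 4.1. Fundamental Results

**Cleaning.** Whp every sample of size greater than $qN^2$ contains every label at least $N^2/2$ times. Our alternative labelings will change only $O(1)$ coupons, so these samples can be discarded.

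The remaining samples have size at most $\min\{k,qN^2\}\le2\kappa N^2$, and so their total size is $O(nN^3)$. Thus only $o(n)$ coupons lie in more than $N^4$ samples. Delete these coupons from all samples, and let $V$ be the set of remaining coupons. A change of labels within $V$ that preserves the image of $S\cap V$ also preserves the image of $S$.

We work with the cleaned system from now on. Let $\Gamma(z)$ consist of $z$ and all coupons sharing a sample with it, and put $\Gamma(T)=\bigcup_{z\in T}\Gamma(z)$. Then
$$|V|=(1-o(1))n,\qquad |I(z)|\le N^4,\qquad|\Gamma(z)|\le2qN^6 .$$

**Colors.** Call $\lfloor q/2\rfloor$ labels red and another $\lfloor q/2\rfloor$ labels blue. A coupon takes the color of its label. If $q$ is odd, coupons with the remaining label are colored by independent fair coins.

The colors of the coupons are independent and uniform. Given the colors, the labels are independent, and a coupon has each label of its own color with probability $2/q$.

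Put $\varphi(a)=-\ln(1-e^{-a/q})$.

**Lemma 4.1.** *(a) Fix the colors and a red or blue label $\ell$. If each set $E_i$ contains at least $a_i/2$ coupons of the color of $\ell$, then $\ell$ occurs in all the $E_i$ with probability at least $\exp(-\sum_i\varphi(a_i))$.*

*(b) For $0<a\le k$, we have $\varphi(a)\le\kappa x/a$. If $\kappa=k$, then also $\varphi(a)\le x+k/a$.*

*Proof.* Part (a) follows from Harris's inequality and $(1-2/q)^{a/2}\le e^{-a/q}$.

For (b), the function $-u\ln(1-e^{-u})$ increases up to $u=\ln2$ and then decreases. Hence $a\varphi(a)\le\kappa\varphi(\kappa)=\kappa x$. Concavity of $1-e^{-u}$ gives $\varphi(a)\le\varphi(k)+\ln(k/a)$, which implies the last assertion. ∎

### 4.2. Few Labels

Here $m$ may be proportional to $n$, and small samples matter. For instance, a coupon in a sample of size two can never be relabeled alone. We use such samples to merge coupons into signed sets.

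**Lemma 4.2.** *There are $m_0\le m$ and $|V|-m_0$ disjoint signed sets $T$ such that every sample $S$ that is one-sided for $T$ has $|S\setminus T|\ge2$, and*
$$\sum_T\lambda(T)\le m-m_0,\qquad\text{where}\quad\lambda(T)=\sum_{S\text{ one-sided for }T}\frac1{|S\setminus T|+1}.$$

*Proof.* Start with the singletons of $V$. Suppose that $S$ is one-sided for a current set $T$ and that $|S\setminus T|\le1$. If $S\setminus T=\{z\}$ with $z$ in another current set $T'$, merge $T$ and $T'$. Before merging, reverse the signs of $T'$ if necessary, so that $z$ and $S\cap T$ have opposite signs. In all other cases, remove $T$ from the collection and leave its coupons in the samples.

After this step, $S$ either lies inside one set and meets both its parts, or meets no set. This property persists, so $S$ is never one-sided again. The process therefore stops after $m_0\le m$ steps, each of which reduces the number of sets by one.

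If one of the other $m-m_0$ samples is one-sided for $r$ of the final sets, then $|S\setminus T|+1\ge r$ for each of them. It thus contributes at most $1$ to the sum. ∎

**Lemma 4.3.** *Let $H$ be a multiset of sets of size at least two with $\sum_{E\in H}1/(|E|+1)<1$. With probability at least $1/12$, a uniform two-coloring leaves no member of $H$ monochromatic.*

*Proof.* A set $E$ is monochromatic with probability $2^{1-|E|}$. This equals $1/(|E|+1)$ for $|E|=3$, and is at most $\frac58\cdot\frac1{|E|+1}$ for $|E|\ge4$.

Let $p\le2$ be the number of members of size two. If $p=0$, then, as there are at most three triples, the failure probability is at most $\frac34+\frac58\cdot\frac14=\frac{29}{32}$.

If $p\in\{1,2\}$, the members of size two are all bichromatic with probability at least $1/4$. Conditionally on this, any other $E$ is monochromatic with probability at most $p\,2^{1-|E|}$. These probabilities sum to at most $p(1-p/3)=2/3$. ∎

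**Lemma 4.4.** *If $q=n^{o(1)}$, then the number of consistent functions tends to infinity in probability.*

*Proof.* Here $x=o(N)$ and $y\sim N$, so $2x\Delta=(1-\varepsilon+o(1))N$. Put $\mu=\min\{1,\Delta/\kappa\}$, so that $m\le(1-\varepsilon)\mu n$.

In Lemma 4.2, at most $(m-m_0)/\mu\le(1-\varepsilon)n-m_0$ sets have $\lambda(T)\ge\mu$. Hence at least $\varepsilon n/2$ sets have $\lambda(T)<\mu$, and at least $\varepsilon n/4$ of these have $|T|\le4/\varepsilon$. Fix such a set $T$, and let $H$ be the multiset of the sets $S\setminus T$ with $S$ one-sided.

Choose a large constant $K$ such that $2e^{-\eta^2a/2}\le1/(24(a+1))$ for all $a>K$. By Lemma 4.3 and a Chernoff bound, the following holds with probability at least $1/24$: every $E\in H$ contains both colors, and every $E\in H$ with $|E|>K$ contains at least $(1-\eta)|E|/2$ coupons of each color.

At most $K$ members of $H$ have size at most $K$. For the others, Lemma 4.1(b) gives
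$$2\sum_{|E|>K}\varphi((1-\eta)|E|)\le\frac{1+1/K}{1-\eta}\,2\kappa x\lambda(T)\le\frac{1+1/K}{1-\eta}\,2x\Delta\le(1-\varepsilon/2)N,$$
provided $K$ and $n$ are large.

Fix a red label $\ell$ and a blue label $\ell'$. Given the colors, their occurrences are independent. By Lemma 4.1(a), the hypothesis of Lemma 2.1 holds for $T$ with probability at least
$$q^{-O(1)}n^{-1+\varepsilon/2}=n^{-1+\varepsilon/2-o(1)}.$$

This event depends only on the labels in $\Gamma(T)$. Each $\Gamma(T)$ meets only $n^{o(1)}$ others, so we can choose $n^{1-o(1)}$ of the sets $T$ with the $\Gamma(T)$ pairwise disjoint. Their events are independent, and whp at least $n^{\varepsilon/2-o(1)}$ of them occur. ∎

### 4.3. Many Labels

When $q\ge n^\gamma$, there may be too few disjoint neighborhoods for the preceding argument. We pack small witnesses instead.

Fix the colors. A *move* $u$ consists of one red coupon and at most one blue coupon, called its *anchors*, together with a family $F(u)$ of samples. Every sample of $F(u)$ contains an anchor, and $F(u)$ includes all samples that contain exactly one anchor. Write $\Gamma(u)$ for the union of $\Gamma(z)$ over the anchors $z$.

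A red or blue label $\ell$ *fits* $u$ if $u$ has no anchor of that color, or if that anchor has label $\ell$. Let $A(u,\ell)$ be the event that $\ell$ fits $u$ and occurs on a non-anchor in every sample of $F(u)$. If $\ell$ is red and $\ell'$ is blue, then $A(u,\ell)\cap A(u,\ell')$ yields a consistent exchange by Lemma 2.1.

**Lemma 4.5.** *Consider $M\le n^2$ moves. Suppose that, for each of them,*
$$\sum_{\ell\text{ red}}\Pr A(u,\ell)\ge p_R,\qquad\sum_{\ell\text{ blue}}\Pr A(u,\ell)\ge p_B.$$
*Suppose also that, with probability $1-n^{-\omega(1)}$, the following holds for every coupon $z$. Among the moves with $z\in\Gamma(u)$, each red label fits at most $D_R$, each blue label fits at most $D_B$, and each red–blue pair of labels simultaneously fits at most $D_0$, where $D_0\ge1$. If*
$$\frac{Mp_Rp_B}{D_0+D_Rp_B+D_Bp_R}\ge n^{\Omega(1)}, \tag{8}$$
*then the number of consistent functions tends to infinity in probability.*

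*Proof.* Let $r=5N^4$. A *certificate* is a set of at most $r$ coupons that contains the anchors of some move $u$, and whose labels imply $A(u,\ell)\cap A(u,\ell')$ for some red $\ell$ and blue $\ell'$. Let $\nu$ be the largest number of pairwise disjoint certificates. Disjoint certificates give distinct consistent functions.

Resampling one label lowers $\nu$ by at most one, and only if that coupon belongs to a fixed maximum family. The Efron–Stein inequality gives $\operatorname{Var}\nu\le r\,\mathbb E\nu$. It thus suffices to prove $\mathbb E\nu\ge n^{\Omega(1)}$.

Labels of the same color are symmetric. Using an independent coin for each pair $(u,\ell)$, we can therefore shrink $A(u,\ell)$ to an event $A^*(u,\ell)$ of probability exactly $p_R/\lfloor q/2\rfloor$ or $p_B/\lfloor q/2\rfloor$, according to the color of $\ell$. Call $(u,\ell,\ell')$, with $\ell$ red and $\ell'$ blue, *active* if $A^*(u,\ell)$ and $A^*(u,\ell')$ both hold. Red and blue events are independent, so the number $X$ of active triples has mean $Mp_Rp_B$.

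To an active triple, assign the certificate formed by its anchors and the first non-anchor with each of its two labels in each sample of $F(u)$. Let $Y$ count the ordered pairs of active triples whose certificates intersect, including equal pairs. The triples in such a pair share a label. We bound three contributions to $\mathbb EY$, each up to an error $n^{-\omega(1)}$.

- Pairs sharing both labels contribute at most $rD_0\,\mathbb EX$.
- Consider pairs sharing only the red label. The expected number of $(u,u',\ell)$ for which $A^*(u,\ell)$ and $A^*(u',\ell)$ hold and the red parts of the certificates meet is at most $Mp_R\,rD_R$. The blue events are independent of this. By negative association, with labels as bins,
$$\sum_{\ell'\ne\ell''\text{ blue}}\Pr\big(A^*(u,\ell')\cap A^*(u',\ell'')\big)\le p_B^2 .$$
These pairs therefore contribute at most $rD_Rp_B\,\mathbb EX$.
- In the same way, pairs sharing only the blue label contribute at most $rD_Bp_R\,\mathbb EX$.

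Turán's theorem gives $X^2\le\nu Y$, and the Cauchy–Schwarz inequality then gives $\mathbb E\nu\ge(\mathbb EX)^2/\mathbb EY$. By (8), this is at least $n^{\Omega(1)}$. ∎

To verify the hypotheses, we use the following Chernoff bound. For any fixed colors, any red or blue label $\ell$, and any weights $c_j\in[0,1]$ with $\sum_jc_j\le2qN^6$,
$$\Pr\Big(\sum_{j:\,f(j)=\ell}c_j>N^7\Big)=n^{-\omega(1)}. \tag{9}$$

**Lemma 4.6.** *If $q\ge n^\gamma$, then the number of consistent functions tends to infinity in probability.*

*Proof.* First, $\Delta/\kappa\to0$. Indeed, either $\kappa\ge n^{\gamma/2}$, or else $x\ge\gamma N/2$, $\Delta=O(1)$ and $\kappa=k\to\infty$.

Define $\lambda(j)=\sum_{S\in I(j)}1/|S|$, and call $j\in V$ *light* if $\lambda(j)<\Delta/\kappa$. Since $\sum_j\lambda(j)\le m\le(1-\varepsilon)n\Delta/\kappa$, at least $\varepsilon n/2$ coupons are light.

Call a light coupon *regular* if each of its samples $S$ contains at least $(1-\eta)|S|/2+1$ coupons of each color. By a Chernoff bound, a light coupon is irregular with probability $O(\lambda(j))=o(1)$. So whp only $o(n)$ light coupons are irregular.

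For a family $F$ of samples, write $\Phi(F)=\sum_{S\in F}\varphi((1-\eta)|S|)$. Suppose that a move has regular anchors and that $e^{-\Phi(F(u))}\ge\pi$. By Lemma 4.1(a),
$$\sum_{\ell\text{ of a given color}}\Pr A(u,\ell)\ge\begin{cases}\pi/2,&\text{if $u$ has an anchor of that color},\\ q\pi/3,&\text{otherwise}.\end{cases} \tag{10}$$

For light $j$, Lemma 4.1(b) gives
$$\Phi(I(j))\le x\Delta/(1-\eta). \tag{11}$$
If $x\to\infty$, then $\kappa=k$ and $\Delta=o(N)$. In that case $|I(j)|\le k\lambda(j)<\Delta$, and Lemma 4.1(b) gives
$$|I(j)|\le\Delta-1<w_{1-\varepsilon},\qquad\Phi(F)\le|F|x+o(N)\quad\text{for all }F\subseteq I(j). \tag{12}$$

After passing to a subsequence, either $x$ is bounded or $x\to\infty$, and one of the following two cases holds.

**Case 1 ($w_{1-\varepsilon}$ equals the first term in (2)).** Every light $j$ satisfies
$$\Phi(I(j))\le\tfrac12(1-\varepsilon/2)\ln(nq).$$
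This follows from (11) if $x$ is bounded, and from (12) if $x\to\infty$. Put $\pi=(nq)^{-(1-\varepsilon/2)/2}$.

Take one move for each regular red coupon $j$, with no blue anchor and with $F(u)=I(j)$. Whp there are $M=\Theta(n)$ moves. By (9) and (10), we may take
$$p_R=\pi/2,\qquad p_B=q\pi/3,\qquad D_0=D_R=N^7,\qquad D_B=2qN^6.$$
The ratio in (8) is at least $N^{-O(1)}\min\{nq\pi^2,n\pi\}$. Since $nq\pi^2\ge n^{\varepsilon/2}$ and $n\pi\ge(nq\pi^2)^{1/2}$, Lemma 4.5 applies.

**Case 2 ($w_{1-\varepsilon}$ exceeds the first term).** Then $y<4x$, so $x\to\infty$, and the maximum in (2) is attained at some $s\ge1$ with $b^s\le n^{1-\varepsilon}$.

For each light $j$, choose a subfamily $J(j)\subseteq I(j)$ of size $\min\{s,|I(j)|\}$. Since $m\le b\Delta$ and $s\le\Delta$, the number of possible subfamilies is at most
$$(eb\Delta/s)^s\le b^se^\Delta=b^sn^{o(1)}.$$
Put $G=\lfloor n^{1-\varepsilon/2}/b^s\rfloor$, so that $n^{\varepsilon/2}/2\le G\le k\le q$. Before exposing the colors, divide the light coupons into groups of size $G$ on which $J(j)$ is constant. Only $Gb^sn^{o(1)}=o(n)$ coupons are left over. Whp every group contains at least $G/3$ coupons of each color.

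Take one move for each regular red $j$ and regular blue $j'$ in the same group, with $F(u)=(I(j)\cup I(j'))\setminus J(j)$. Whp there are $M=\Theta(nG)$ moves. By (12),
$$\Phi(F(u))\le2(w_{1-\varepsilon}-s)x+o(N)=(1-\varepsilon)N-sy/2+o(N).$$
We may thus take $p_R=p_B=\pi/2$, where $\pi=b^{s/2}n^{-1+\varepsilon-o(1)}$. Then $nG\pi^2\ge n^\varepsilon$ for large $n$.

At most $G|\Gamma(z)|$ moves have $z\in\Gamma(u)$, and each coupon anchors at most $G$ of them. Give each coupon a weight equal to the number of these moves that it anchors, divided by $G$. Then (9) allows $D_R=D_B=GN^7$.

When both labels are prescribed, (9) leaves at most $2N^7$ choices for an anchor in $\Gamma(z)$. Since $G\le q$, it leaves at most $N^7$ choices for the other anchor in the same group. So we may take $D_0=2N^{14}$.

The ratio in (8) is at least $N^{-O(1)}\min\{nG\pi^2,n\pi\}$. Since $n\pi\ge(nG\pi^2)^{1/2}$, Lemma 4.5 applies again. ∎

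## 5. Full Characterization

**Theorem 5.1.** *Let $2\le q=o(n/\ln n)$ and $k\to\infty$, and fix $\varepsilon\in(0,1/2)$. Let $b=n/\min\{k,q\ln2\}$, and let $w_t$ be given by (2). For large $n$, in both the Type-I and Type-II settings,*
$$(1-\varepsilon)\min\{n,\ b\lceil w_{1-\varepsilon}\rceil\}\ \le\ a(n,q,k)\ \le\ \min\{n,\ (1+\varepsilon)b\lceil w_{1+\varepsilon}\rceil\}.$$
*Moreover, the following hold for a uniformly random $f$.*

*(a) Some system whose size is at most the right-hand side determines $f$ whp, and $f$ is then found in polynomial time.*

*(b) For every system whose size is at most the left-hand side, every estimator of $f$ is correct with probability $o(1)$.*

*Proof.* Since $d/\ln n\to\infty$, whp no label is used more than $(1+\varepsilon/8)d$ times. Part (a) follows from Proposition 3.7 by averaging over the random system.

Given the observations, $f$ is uniform among the consistent functions into $L$. The success probability of any estimator is therefore at most the expected reciprocal of their number. This is $o(1)$ by Lemmas 4.4 and 4.6, which proves (b). ∎

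Letting $\varepsilon\to0$ gives explicit formulas. Assumption (1) remains in force.

**Corollary 5.2.** *If $k\ge qn^{-o(1)}$, then*
$$a(n,q,k)\sim\min\left\{n,\ \frac n\kappa\max\Big\{\frac{\ln(nq)}{2\ln(1/\rho)},\ \frac{\ln n}{\ln(n/\kappa)}+\frac{\ln n}{4\ln(1/\rho)}\Big\}\right\}.$$

*Proof.* Here $x=o(N)$, so $w_t\to\infty$ and rounding is negligible. If $y\ge4x$, the first term dominates both here and in (2). Otherwise the inner maximum in (2) is attained at $s=\lfloor tN/y\rfloor$ and equals $tN/y+tN/(4x)+O(1)$. ∎

**Corollary 5.3.** *If $k\ge q\ln2$, and in particular if the sample size is unrestricted, then*
$$a(n,q,k)\sim\min\Big\{n,\ \frac{n\ln(nq)}{2q\ln^22}\Big\}.$$

*Proof.* Here $\rho=1/2$ and $y\ge4x$ for large $n$. Apply Corollary 5.2. ∎

**Corollary 5.4.** *Let $q=n^{\alpha+o(1)}$ and $k=n^{\beta+o(1)}$, where $0<\beta<\alpha\le1$. Put*
$$s=\Big\lfloor\frac1{1-\beta}\Big\rfloor,\qquad w=\max\Big\{\frac{1+\alpha}{2(\alpha-\beta)},\ s+\frac{2-s(1-\beta)}{4(\alpha-\beta)}\Big\}.$$
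*If neither $1/(1-\beta)$ nor $w$ is an integer, then $a(n,q,k)\sim\lceil w\rceil\,n/k$.*

*Proof.* We have $x/N\to\alpha-\beta$ and $y/N\to1-\beta$. The inner expression in (2) is linear in its integer variable, so only the endpoints matter. Hence $\lceil w_t\rceil=\lceil w\rceil$ for $t$ close to $1$ and $n$ large. ∎

**Remark 5.5.** For unrestricted samples, counting outcomes gives only the lower bound $(1-o(1))(n/q)\log_2q$. Treating each label separately by intersection, with the usual union bound, requires twice the second term of Corollary 5.3.

Now let $d=n^\theta$ with $0<\theta<1$. Finding the coupons of one label from its own presence data is group testing, whose threshold is $\max\{\theta/\ln^22,\ (1-\theta)/\ln2\}\,d\ln n$ [10]. Corollary 5.3 recovers all labels with asymptotically $(1-\theta/2)\,d\ln n/\ln^22$ samples. This is strictly fewer when $\theta>2/3$.

**Remark 5.6.** The swap term matters when each label repeats only a few times. Take $q\sim n/\ln^2n$ and $k=n^{1-o(1)}$, with $\ln(n/k)/\ln\ln n\to\infty$. The bounds of Katona [6] and Wegener [7] show that a bijection needs asymptotically $\frac nk\cdot\frac{\ln n}{\ln(n/k)}$ samples. By Corollary 5.2, a random many-to-one labeling needs asymptotically $5/4$ times as many.

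## 6. Conclusion

For $2\le q=o(n/\ln n)$ and $k\to\infty$, we determined to first order the number of samples, fixed in advance, that are needed to recover a random many-to-one labeling, except at the rounding jumps in Theorem 5.1. Below the threshold, small exchanges of two labels defeat every system. Above it, intersection and elimination succeed on a suitable system.

Our results leave open the behavior at the jumps, the case of bounded $k$, and the range $n/q=O(\ln n)$. Another natural variant tells the collector how often each label is used. This rules out relabeling a single coupon, so the threshold may change. It would also be interesting to find the thresholds for adaptively chosen samples, for uniformly random samples, and for labels of very unequal popularity.
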